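# Incompressible Data in Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal symmetric space analysis approximates data by totally geodesic submanifolds. We show that every irreducible symmetric space of compact or noncompact type contains a data set whose mean squared distance from every such submanifold is at least an absolute constant times its variance times the relative codimension. The number of points is the least possible: it is three, except for Grassmannians, their duals and finitely many other spaces. In compact type the bound is sharp up to the constant.

## 1 Introduction

The amount of compression that Principal Components Analysis (PCA) can guarantee in $\mathbb R^n$ is described by three facts:

1. any $n$ points lie in a proper affine subspace;
2. for any data, the best affine subspace of codimension $j$ leaves at most a fraction $j/n$ of the variance unexplained; and
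3. this bound is attained, for all $j$ at once, by only $n+1$ points, the vertices of a regular simplex.

Marsland, McLachlan and Curry [1] extend PCA to a Riemannian symmetric space by replacing affine subspaces with totally geodesic submanifolds. These are hard to classify, so on the Grassmannian $G(k,n)$ they use only the submanifolds $G(k,m)$, which can be fitted by a singular value decomposition. We ask how much better a guarantee could be obtained by using all totally geodesic submanifolds, and how many points are needed to reach the worst case.

Let $\mathcal{TG}(M)$ be the set of complete connected totally geodesic submanifolds of $M$. We include points, and we do not require the submanifolds to be closed. For data $X=(x_1,\dots,x_d)$ put
$$\mathcal E(X,N)=\frac1d\sum_{i=1}^d\operatorname{dist}(x_i,N)^2,\qquad \operatorname{Var}X=\min_{y\in M}\mathcal E(X,\{y\}).$$

**Definition 1.** The *spanning number* $\nu(M)$ is the least size of a subset of $M$ that lies in no proper $N\in\mathcal{TG}(M)$.

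**Definition 2.** For $\gamma>0$, a data set $X$ is *$\gamma$-incompressible* if $\operatorname{Var}X>0$ and
$$\mathcal E(X,N)\ge\gamma\,\frac{\operatorname{codim}N}{\dim M}\operatorname{Var}X\qquad\text{for all }N\in\mathcal{TG}(M).$$

An incompressible set has at least $\nu(M)$ points. Our main result is that on irreducible spaces this many suffice, with $\gamma$ independent of the space. Throughout, *irreducible* means irreducible of compact or noncompact type, and $c,C$ are positive absolute constants that may change from line to line.

**Theorem 1.** *Let $M$ be an irreducible symmetric space, scaled to have Ricci curvature $\pm1$. For every $0<t\le1$ there is a data set $X$ of $\nu(M)$ points such that*
$$\operatorname{Var}X\le t^2\dim M,\qquad \mathcal E(X,N)\ge c\,t^2\operatorname{codim}N\quad\text{for all }N\in\mathcal{TG}(M).$$
*In particular, $X$ is $c$-incompressible. With finitely many exceptions:*

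- *$\nu(M)=\max(3,1+\lceil l/k\rceil)$ if $M$ is locally the Grassmannian of $k$-planes in $\mathbb F^{k+l}$ or its noncompact dual, where $k\le l$ and $\mathbb F=\mathbb R,\mathbb C,\mathbb H$;*
- *$\nu(M)=3$ otherwise.*

For compact irreducible $M$, fact (2) remains true (Proposition 1). Up to a constant factor, the set obtained with $t=1$ is then the worst data set of any size, for every congruence class of submanifolds simultaneously. It follows that the worst-case error of the restricted Grassmannian method of [1] cannot be improved by more than a constant factor (Corollary 1).

The constant in Theorem 1 is very small, and we have not tried to optimize it. With more points we recover the Euclidean constant, up to an additive error.

**Theorem 2.** *For every irreducible symmetric space $M$ and every $d\ge2$ there is a data set $X$ of $d$ points, with positive variance, such that*
$$\frac{\mathcal E(X,N)}{\operatorname{Var}X}\ge\frac{\operatorname{codim}N-\operatorname{rank}M}{\dim M}-C\sqrt{\frac{\nu(M)}d}\qquad\text{for all }N\in\mathcal{TG}(M).$$

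Work on dimension reduction for subspaces and positive definite matrices [2, 3, 4] constructs approximating submanifolds and projections. We know of no lower bound there that covers all totally geodesic submanifolds. The closest geometric results are diameter gaps. Freedman, Kitaev and Lurie [5] prove one for quotients of compact groups with trivial centre, in the operator norm. Gorodski, Lange, Lytchak and Mendes [6] treat quotients of spheres, and Chen, Deng and Zhang [7] treat compact irreducible symmetric spaces of fixed rank. These results provide, for each nontransitive group, two orbits that are far apart. Theorem 1 concerns only totally geodesic orbits, but it provides one smallest possible set that works for all of them. Its constant is independent of the rank, and in compact type its dependence on the codimension is optimal.

Several ingredients have earlier sources. The projection onto a subalgebra is used as an invariant in [5]. Separating root vectors with one semisimple element is Kuranishi's method for generating a semisimple Lie algebra by two elements [8]. Storing many generators in the blocks of one matrix is familiar from operator algebras [9], and spreading a spectral gap by bounded generation from the theory of expanders [10]. The gap we start from is that of quantum tensor product expanders [11, 12].

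Section 2 fixes notation and states a quantitative generation result, which is proved in the appendix. Section 3 attaches an invariant tensor to each totally geodesic submanifold, without classifying these submanifolds. Section 4 proves the theorems. Sections 5 and 6 return to two examples of [1], Grassmannians and products of spheres. The second shows that irreducibility is needed.

## 2 Symmetric spaces

We use standard facts from [13]. Let $M=G/H$ be irreducible, where $G$ is the identity component of the isometry group, and let $o$ be the origin. Let $\mathfrak g=\mathfrak h+\mathfrak m$ be the symmetric Lie algebra of $M$ if $M$ is compact, and of its compact dual otherwise. The noncompact form is $\mathfrak g^*=\mathfrak h+\mathrm i\mathfrak m$.

The members of $\mathcal{TG}(M)$ through $o$ are the sets $\exp(\mathfrak m')o$, or $\exp(\mathrm i\mathfrak m')o$ in noncompact type, where $\mathfrak m'\subset\mathfrak m$ is a Lie triple system. We write $\mathfrak g'=[\mathfrak m',\mathfrak m']+\mathfrak m'$ for the subalgebra it generates.

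**Proposition 1.** *Let $M$ be compact and irreducible. For all data $X$ and all $N\in\mathcal{TG}(M)$ there is $g\in G$ with*
$$\mathcal E(X,gN)\le\frac{\operatorname{codim}N}{\dim M}\operatorname{Var}X.$$
*If the Ricci curvature is $1$, the right side is at most $\pi^2\operatorname{codim}N$.*

*Proof.* Put a mean of $X$ at $o$, and write $x_i=\exp(Y_i)o$ with $Y_i$ of least length. Translate $N$ to $\exp(\mathfrak m')o$. The exponential map is 1-Lipschitz, since its differential has singular values of the form $|\sin\theta/\theta|$. Hence $\operatorname{dist}(x_i,hN)\le\operatorname{dist}(Y_i,\operatorname{Ad}_h\mathfrak m')$ for $h\in H$. By Schur's lemma, the projections onto $(\operatorname{Ad}_h\mathfrak m')^\perp$ average to the scalar $\operatorname{codim}N/\dim M$. The last statement follows from Myers' theorem. ∎

The algebra $\mathfrak g$ is simple, or is a sum of two copies of a simple algebra that are exchanged by the involution. Realize the simple algebra irreducibly on $\mathbb C^n$: as $\mathfrak{su}(n)$, $\mathfrak{so}(n)$ or $\mathfrak{sp}(n/2)$ if it is classical, and by the adjoint representation otherwise. Then $\mathfrak g\subset\mathfrak u(E)$, where $E=\mathbb C^n$ or $\mathbb C^n\oplus\mathbb C^n$. Up to scale, each $n$ occurs for only finitely many $M$.

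Write $|Z|$ for the Frobenius norm of a matrix and $\|Z\|$ for its operator norm. The Killing form of $\mathfrak g$ is $-\kappa|Z|^2$, with $\kappa=2n,\ n-2,\ n+2$ in the three classical cases. Until further notice $M$ has the metric given by $|\cdot|$, whose Ricci curvature is $\pm\kappa/2$.

We say that $M$ has *Grassmannian type* if
$$\mathfrak m=\left\{m(Y)=\begin{pmatrix}0&-Y^*\\Y&0\end{pmatrix}:Y\in\mathbb F^{l\times k}\right\},\qquad k\le l.$$
In this case $kn/2\le\dim M\le4kn$, and elements of $\mathfrak m$ have rank at most $4k$ on $E$. In all other cases $\dim M\ge cn^2$. Thus always
$$|A|^2\le C\,\frac{\dim M}n\,\|A\|^2\qquad(A\in\mathfrak m).\tag{1}$$

Let $\rho$ denote the actions of $\mathfrak{gl}(E)$ and $\mathrm U(E)$ on the Hilbert space
$$\mathcal T=\bigoplus_{\alpha+\beta\le4}E^{\otimes\alpha}\otimes(E^*)^{\otimes\beta}.$$
Then $\|\rho(Z)\|\le4\|Z\|$ for $Z\in\mathfrak{gl}(E)$. For $T\in\mathcal T$, let $T^\circ$ be its component orthogonal to the $\mathfrak g$-invariant tensors, and put
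$$q(Z)=\|\rho(Z)T\|,\qquad\Omega_{\mathfrak u}(T)=\sum_a q(e_a)^2,$$
where $(e_a)$ is an orthonormal basis of a subspace $\mathfrak u$ of $\mathfrak g$ or $\mathfrak g^*$.

**Lemma 1.** $\frac\kappa4\|T^\circ\|^2\le\Omega_{\mathfrak g}(T)\le16n\|T\|^2$.

*Proof.* For an orthonormal basis of $\mathfrak g$ we have $-\sum e_a^2\le nI$. Each $\rho(e_a)$ is a sum of at most four terms, which gives the upper bound.

For the lower bound, consider a nontrivial irreducible representation of a simple ideal, with highest weight $\lambda$. Let $\theta$ be the highest root, and use the Killing normalization. Integrality gives $\langle\lambda,\theta\rangle\ge\langle\theta,\theta\rangle/2$, so by Cauchy–Schwarz
$$\tfrac12\langle\lambda,\theta\rangle\le\langle\lambda,\lambda\rangle=2\sum_{\alpha>0}\langle\lambda,\alpha\rangle^2\le2\langle\lambda,\theta\rangle\sum_{\alpha>0}\langle\lambda,\alpha\rangle.$$
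The Casimir eigenvalue $\langle\lambda,\lambda\rangle+\sum_{\alpha>0}\langle\lambda,\alpha\rangle$ is therefore at least $1/4$. ∎

Let $s$ be the least number of elements that generate $\mathfrak m$ as a Lie triple system. Any $s$ points of $M$ lie in a proper member of $\mathcal{TG}(M)$: move one to $o$, and take the system generated by logarithms of the others. Hence $\nu(M)\ge s+1$.

The next result says that $s$ elements can generate $\mathfrak m$ in a way that is uniform in the dimension. Its proof is in the appendix.

**Proposition 2.** *Let $M$ be irreducible.*

*(a) For all $T\in\mathcal T$ we have $\Omega_{\mathfrak m}(T)\ge c\,\frac{\dim M}n\|T^\circ\|^2$.*

*(b) There are $A_0,\dots,A_s\in\mathfrak m$, with $\|A_i\|\le1$ and $A_0=-s^{-1/2}(A_1+\dots+A_s)$, such that*
$$\Omega_{\mathfrak m}(T)\le C\,\frac ns\sum_{i=1}^sq(A_i)^2\qquad\text{for all }T\in\mathcal T.$$

*(c) For all large $n$, we have $s=\max(2,\lceil l/k\rceil)$ in Grassmannian type, and $s=2$ otherwise.*

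## 3 Invariant tensors

Let $\mathcal B$ be the algebra of endomorphisms of $E$ that preserve each copy of $\mathbb C^n$, and let $\mathcal T_0=\mathcal B\oplus(\mathcal B\otimes\mathcal B)\subset\mathcal T$. The centre of the simply connected group of $\mathfrak g$ acts trivially on $\mathcal T_0$. So if $M$ is compact, $G$ acts on $\mathcal T_0$, whether or not $M$ is simply connected.

**Proposition 3.** *For every Lie triple system $\mathfrak m'\subset\mathfrak m$ there is $T\in\mathcal T_0$ such that*
$$\rho(\mathfrak g')T=0,\qquad q(Z)\le|Z|\ \text{ for all }Z\in\mathfrak g,\qquad\Omega_{\mathfrak m}(T)\ge c\operatorname{codim}\mathfrak m'.$$

*Proof.* For a subspace $\mathfrak l\subset\mathfrak g$ with orthonormal basis $(f_j)$, put $\Pi_{\mathfrak l}=\sum f_j\otimes f_j$ and $S_{\mathfrak l}=-\sum f_j^2$. The matrix $S_{\mathfrak l}$ is positive semidefinite with trace $\dim\mathfrak l$. For $Z\in\mathfrak g$,
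$$\sum_j|[Z,f_j]|^2\le4\|S_{\mathfrak l}\||Z|^2,\qquad\|\rho(Z)\Pi_{\mathfrak l}\|\le4\|S_{\mathfrak l}\|^{1/2}|Z|.\tag{2}$$
If $\mathfrak g$ is simple, or if $\mathfrak l$ is preserved by the exchange of the two ideals, then the invariant part of $\Pi_{\mathfrak l}$ is a multiple of $\Pi_{\mathfrak g}$. In that case
$$\|\Pi_{\mathfrak l}^\circ\|^2=\frac{\dim\mathfrak l\,\operatorname{codim}\mathfrak l}{\dim\mathfrak g}.\tag{3}$$

We may assume $\mathfrak m'\ne\mathfrak m$. For bounded $n$, enlarge $\mathfrak m'$ to a line if it is zero, and take $T=\Pi_{\mathfrak g'}/(4\sqrt{\dim\mathfrak g})$. Then (2), (3) and Proposition 2(a) give the result. From now on $n$ is large, so $\mathfrak g$ is classical.

Suppose that a copy of $\mathbb C^n$ has a $\mathfrak g'$-invariant subspace with dimension in $[n/4,3n/4]$. Take $T$ to be the orthogonal projection onto it. Then $|[Z,T]|\le|Z|$ and $\|T^\circ\|^2\ge3n/16$, so $\Omega_{\mathfrak m}(T)\ge c\dim M$ by Proposition 2(a).

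Otherwise each copy has a unique irreducible $\mathfrak g'$-invariant subspace of dimension greater than $3n/4$. Let $W$ be the sum of these subspaces, let $P$ be the projection onto $W$, and put
$$\mathfrak l=P[\mathfrak g',\mathfrak g'].$$
This is a Lie algebra normalized by $\mathfrak g'$. It is nonzero, because the centre of $\mathfrak g'$ acts by scalars on an irreducible subspace. Its elements are traceless on each copy. In the orthogonal and symplectic cases, uniqueness shows that $W$ is preserved by the real or quaternionic structure. Hence $\mathfrak l\subset\mathfrak g$. Uniqueness also shows that $\mathfrak l$ is preserved by the exchange of the ideals, when there are two.

The matrix $S_{\mathfrak l}$ commutes with $\mathfrak g'$ and is supported on $W$. By Schur's lemma it is scalar on the part of $W$ in each copy, so $\|S_{\mathfrak l}\|\le4\dim\mathfrak l/(3n)$. Take
$$T=\tfrac18\sqrt{n/\dim\mathfrak l}\;\Pi_{\mathfrak l}.$$
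It has the first two required properties. By (3) and Proposition 2(a),
$$\Omega_{\mathfrak m}(T)\ge c\,\frac{\dim M}{\dim\mathfrak g}\operatorname{codim}\mathfrak l.\tag{4}$$
Since $\operatorname{codim}\mathfrak l\ge\operatorname{codim}\mathfrak g'\ge\operatorname{codim}\mathfrak m'$, this finishes the proof unless $M$ has Grassmannian type.

In Grassmannian type $\mathfrak g$ is simple. Let $w=\dim W$ and $\mathfrak g_W=\{Z\in\mathfrak g:Z=PZP\}$. This is a classical simple algebra containing $\mathfrak l$. There are two cases, as in the classical description of large subgroups of classical groups [14].

*Case 1: $\mathfrak l\ne\mathfrak g_W$.* Let $\mathfrak q$ be the orthogonal complement of $\mathfrak l$ in $\mathfrak g_W$, with orthonormal basis $(e_a)$, and let $Z\in\mathfrak q$ be a unit vector. As $[\mathfrak l,\mathfrak q]\subset\mathfrak q$,
$$\sum_j|[f_j,Z]|^2=\sum_{j,a}\langle f_j,[Z,e_a]\rangle^2\le\sum_a|[Z,e_a]|^2.$$
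The two outer sums add up to the Killing constant of $\mathfrak g_W$, which is at least $w-2$. Also $S_{\mathfrak q}$ is scalar on $W$, by Schur's lemma. So (2) gives $w-2\le8\dim\mathfrak q/w$. Thus $\operatorname{codim}\mathfrak l\ge cn^2$, and (4) gives $\Omega_{\mathfrak m}(T)\ge c\dim M$.

*Case 2: $\mathfrak l=\mathfrak g_W$.* The semisimple algebra $[\mathfrak g',\mathfrak g']$ has a simple ideal that $P$ maps isomorphically onto $\mathfrak g_W$. This ideal acts trivially on $W^\perp$, because $\dim\mathfrak u(W^\perp)<n^2/16<\dim\mathfrak g_W$. Hence $\mathfrak g_W\subset\mathfrak g'$, and so $\mathfrak m\cap\mathfrak g_W\subset\mathfrak m'$.

The matrix $\operatorname{diag}(-I_k,I_l)$ normalizes $\mathfrak g'$, so it preserves $W$. Thus $W$ and $W^\perp$ split $\mathbb F^k$ into parts of dimensions $k_1,k_2$, and $\mathbb F^l$ into parts of dimensions $l_1,l_2$. Here $l_2<(k+l)/4\le l/2$, so $l_2\le l_1$. We now take $T=P$ instead. With $f=\dim_{\mathbb R}\mathbb F$,
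$$\operatorname{codim}\mathfrak m'\le f(k_1l_2+k_2l_1+k_2l_2)\le2f(k_1l_2+k_2l_1)=2\,\Omega_{\mathfrak m}(P).\qquad∎$$

## 4 Incompressible data

Fix $0<\tau\le1/28$ and take $A_0,\dots,A_s$ from Proposition 2. Our data are the $s+1$ points
$$x_i=\exp(\tau A_i)o,$$
with $\mathrm iA_i$ in place of $A_i$ in noncompact type. Given $N\in\mathcal{TG}(M)$, put $\delta_i=\operatorname{dist}(x_i,N)$ and $\Delta^2=\sum_{i=0}^s\delta_i^2$. We will show that
$$\operatorname{codim}N\le C\,\frac n{s\tau^2}\,\Delta^2.\tag{5}$$

The element $A_0$ is chosen so that the following lemma applies.

**Lemma 2.** *Let $u_0,\dots,u_s,v$ lie in a Hilbert space, with $u_0=-s^{-1/2}\sum_{i\ge1}u_i$. Put $U^2=\sum_{i\ge1}\|u_i\|^2$ and $R^2=\sum_{i\ge0}\|u_i-v\|^2$. Then*
$$\|u_0\|\le U,\qquad(1+\sqrt s)\|v\|\le\sqrt2R,\qquad U\le(1+\sqrt2)R.$$

*Proof.* The first inequality is Cauchy–Schwarz. So is the second, applied to
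$$-(1+\sqrt s)v=(u_0-v)+s^{-1/2}\sum_{i\ge1}(u_i-v).$$
The third follows from $U\le R+\sqrt s\|v\|$. ∎

### 4.1 Compact type

A submanifold may return to a neighbourhood of $o$ many times, so we use functions that are constant on all of it. Write $N=g_0\exp(\mathfrak m')o$. Let $T'$ be the tensor given by Proposition 3, and put $T=\rho(g_0)T'$. We still have $q(Z)\le|Z|$.

Let $\sigma_x$ be the geodesic symmetry at $x$. If $x=go$ and $y=g\exp(Z)o$ with $Z\in\mathfrak m$, then $\sigma_x\sigma_y=g\exp(-2Z)g^{-1}\in G$. Define
$$F(x)=\rho(\sigma_o\sigma_x)T,\qquad\omega(go)=\Omega_{\mathfrak m}\big(\rho(g^{-1})T\big)^{1/2}.$$
The second function is well defined because $\operatorname{Ad}_H$ preserves $\mathfrak m$. Both functions are constant on $N$, since $\exp(\mathfrak m')$ fixes $T'$. Moreover
$$\omega(N)^2=\Omega_{\mathfrak m}(T')\ge c\operatorname{codim}N.$$
Taking $|Z|=\operatorname{dist}(x,y)$ above shows that $F$ is 2-Lipschitz. By Lemma 1, it also shows that $\omega$ is $4\sqrt n$-Lipschitz.

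Put $u_i=-2\tau\rho(A_i)T$ and $v=F(N)-T$. We have $F(x_i)=e^{-2\tau\rho(A_i)}T$, where $\rho(A_i)$ is skew-Hermitian of norm at most 4. The inequality $|e^{\mathrm i\theta}-1-\mathrm i\theta|\le\theta^2/2$ therefore gives
$$\|u_i-v\|\le2\delta_i+4\tau\|u_i\|.$$
In the notation of Lemma 2, $R\le2\Delta+4\sqrt2\,\tau U$. Hence $U\le5\Delta+14\tau U$, and so $U\le10\Delta$. That is,
$$\tau^2\sum_{i=1}^sq(A_i)^2\le25\Delta^2.\tag{6}$$

For each $i$ we have $\omega(N)\le\omega(x_i)+4\sqrt n\,\delta_i$, and Lemma 1 gives $\omega(x_i)\le\omega(o)+4\sqrt n\,\tau q(A_i)$. Squaring and averaging over $1\le i\le s$, we obtain
$$\omega(N)^2\le3\,\Omega_{\mathfrak m}(T)+C\,\frac ns\Delta^2.$$
Proposition 2(b) and (6) now prove (5).

### 4.2 Noncompact type

For $L\in\mathrm i\mathfrak m$, identify $\exp(L)o$ with the positive definite matrix $e^{2L}$. A matrix $g$ acts by $e^{2L}\mapsto ge^{2L}g^*$.

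**Lemma 3.** *If $A$ and $Z$ are Hermitian and $e^{2L}=e^{-Z}e^{2A}e^{-Z}$ with $L$ Hermitian, then $|L-A+Z|\le2\|A\||Z|$.*

*Proof.* Define $e^{2L(\theta)}=e^{-\theta Z}e^{2A}e^{-\theta Z}$ and $K(\theta)=L(\theta)+\theta Z$. We have
$$e^{-2\|A\|}e^{-2\theta Z}\le e^{2L(\theta)}\le e^{2\|A\|}e^{-2\theta Z},$$
so operator monotonicity of the logarithm gives $\|K(\theta)\|\le\|A\|$. Differentiate in an eigenbasis of $L(\theta)$, with eigenvalues $\lambda_j$. This gives $K'_{jk}=(1-x\coth x)Z_{jk}$, where $x=\lambda_j-\lambda_k$. Since $|1-x\coth x|\le|x|$,
$$|K'|\le|[L(\theta),Z]|=|[K,Z]|\le2\|A\||Z|.$$
Integrate from $0$ to $1$. ∎

Let $\exp(Z)o$ be the point of $N$ nearest to $o$. Then $N=\exp(Z)\exp(\mathrm i\mathfrak m')o$, with $Z\perp\mathrm i\mathfrak m'$. Let $P$ be the projection of $\mathrm i\mathfrak m$ onto the orthogonal complement of $\mathrm i\mathfrak m'$, and write $\exp(-Z)x_i=\exp(L_i)o$. In nonpositive curvature the exponential map does not decrease distances, so $|PL_i|\le\delta_i$.

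Put $u_i=\tau P(\mathrm iA_i)$ and $v=Z$. Lemma 3 gives $|u_i-v|\le\delta_i+2\tau|v|$. By Lemma 2, $R\le\Delta+2\sqrt2\,\tau R$. Hence $R\le2\Delta$ and $U\le5\Delta$.

The tensor that Proposition 3 attaches to $\mathfrak m'$ satisfies $q(A_i)\le\operatorname{dist}(A_i,\mathfrak m')$, so (6) holds for it. Propositions 2(b) and 3 again give (5).

*Proof of Theorem 1.* By (5), the $s+1$ points lie in no proper $N$. Thus $\nu(M)=s+1$, and Proposition 2(c) gives its value. Multiply the metric tensor by $\kappa/2$, which lies between $cn$ and $Cn$, to make the Ricci curvature $\pm1$. Then (1) and (5) become
$$\operatorname{Var}X\le C\tau^2\dim M,\qquad\mathcal E(X,N)\ge c\tau^2\operatorname{codim}N.$$
Take $\tau$ to be a small absolute multiple of $t$. ∎

**Example 1.** For large $n$, apply Theorem 1 to the space $M$ of $n\times n$ real positive definite matrices of determinant one. It gives three matrices for which $\mathcal E(X,N)\le\varepsilon\operatorname{Var}X$ forces $\dim N\ge(1-\varepsilon/c)\dim M$. Principal Geodesic Analysis [15] reproduces the same data exactly with two components, because the three logarithms at the mean sum to zero. Insisting on a totally geodesic submanifold thus raises the required dimension from 2 to order $n^2$.

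### 4.3 Larger data sets

Theorem 2 rests on two lemmas. The first bounds the number of essentially different Lie triple systems.

**Lemma 4.** *For $0<\varepsilon\le1$, the set $\mathcal P$ of orthogonal projections of $\mathfrak m$ onto Lie triple systems has an $\varepsilon$-net, in the operator norm, of size at most $(2/\varepsilon)^{Cn^2}$.*

*Proof.* Each such projection is the restriction of the projection of $\mathfrak u(E)$ onto $\mathfrak g'$. The latter is the sum of the projections onto the semisimple part and the centre of $\mathfrak g'$.

Put $p=\dim E\le2n$. A semisimple subalgebra of $\mathfrak u(p)$ is determined up to conjugacy by its Dynkin diagram and the highest weights of the irreducible summands of $E$. There are at most $C^p$ diagrams. An irreducible representation has dimension greater than the sum of the coordinates of its highest weight in the basis of fundamental weights. So the weights fit into a $p\times p$ array of nonnegative integers with sum at most $p$. There are therefore at most $C^p\binom{p^2+p}{p}\le C^{p^2}$ conjugacy classes.

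The centre is conjugate to a subspace of the diagonal matrices. By volume comparison, $\mathrm U(p)$ and the set of orthogonal projections of $\mathbb R^p$ have $\varepsilon$-nets of size $(2/\varepsilon)^{Cp^2}$. Conjugation is Lipschitz in the operator norm with an absolute constant, so combining these nets proves the lemma. ∎

The second lemma deals with submanifolds that return near the origin.

**Lemma 5.** *There is $\varepsilon_M>0$ with the following property. If $N\in\mathcal{TG}(M)$ contains $o$, then in normal coordinates the part of $N$ within $\varepsilon_M$ of $o$ lies in a Lie triple system of dimension at most $\dim N+\operatorname{rank}M$.*

*Proof.* In noncompact type, take the tangent space of $N$. In compact type, let $\mathfrak s=[\mathfrak g',\mathfrak g']$. Let $\mathfrak t$ be a maximal abelian subalgebra of the centralizer of $\mathfrak s$ that contains the centre of $\mathfrak g'$. The connected subgroup $G''$ with Lie algebra $\mathfrak s+\mathfrak t$ is closed.

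A compact Lie algebra has finitely many conjugacy classes of semisimple subalgebras (see [16]), so the groups $G''$ fall into finitely many conjugacy classes. Hence there is $\varepsilon_M$ such that $\exp(2Y)\in G''$ and $|Y|<\varepsilon_M$ imply $Y\in\mathfrak s+\mathfrak t$.

If $y=\exp(Y)o\in N$ with $Y\in\mathfrak m$, then $\exp(2Y)=\sigma_y\sigma_o\in G''$. We may therefore take the Lie triple system $(\mathfrak s+\mathfrak t)\cap\mathfrak m$. The involution preserves $\mathfrak s$ and its centralizer, so this system equals $(\mathfrak s\cap\mathfrak m)+(\mathfrak t\cap\mathfrak m)$. The first summand lies in $\mathfrak m'$, and the second is abelian. ∎

*Proof of Theorem 2.* Put $\mu=\dim M$ and $\eta=n/\sqrt{d\mu}$. Theorem 1 gives $\eta\le C\sqrt{\nu(M)/d}$, so we may assume $\eta\le1$.

Take $d$ independent standard Gaussian vectors in $\mathfrak m$ and subtract their mean, obtaining $Y_1,\dots,Y_d$. For a symmetric operator $Q$ on $\mathfrak m$ put
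$$\xi(Q)=\frac1{(d-1)\mu}\sum_i\langle QY_i,Y_i\rangle-\frac{\operatorname{tr}Q}\mu.$$
This is an average of $(d-1)\mu$ independent centred chi-square variables, weighted by eigenvalues of $Q$. Bernstein's inequality [17] gives
$$\Pr\big(|\xi(Q)|>u\|Q\|\big)\le2\exp\big(-c\,d\mu\min(u,u^2)\big).$$

Let $\mathcal P_0=\{0\}$, and for $j\ge1$ let $\mathcal P_j$ be a $2^{-j}$-net from Lemma 4, of size at most $e^{Cjn^2}$. Take $u=Cj\eta$ and apply a union bound. With positive probability,
$$|\xi(P-P')|\le Cj\eta\|P-P'\|\qquad\text{for all }j\ge1,\ P\in\mathcal P_j,\ P'\in\mathcal P_{j-1}.$$
Fix such a sample, with the $Y_i$ distinct. Summing along successive approximations gives $|\xi(P)|\le C\eta$ for all $P\in\mathcal P$, including the identity. Put $V=\frac1d\sum|Y_i|^2$. Since $\sum Y_i=0$, every Lie triple system $\mathfrak m''$ and every $Z\in\mathfrak m$ satisfy
$$\frac1d\sum_i\operatorname{dist}(Y_i-Z,\mathfrak m'')^2\ge\Big(\frac{\operatorname{codim}\mathfrak m''}\mu-C\eta\Big)V.\tag{7}$$

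Identify $\mathfrak m$ with $T_oM$ and let $x_i=\exp(\tau Y_i)o$, so that $\operatorname{Var}X\le\tau^2V$. We need only consider $N$ with $\mathcal E(X,N)\le\tau^2V$. Such an $N$ contains a point $\exp(Z)o$ with $|Z|=O(\tau)$. Here the implied constants depend on $M$ and the sample, but not on $N$.

After translation by $\exp(-Z)$, the data have normal coordinates $\tau Y_i-Z+O(\tau^2)$. Let $\mathfrak m''$ be the system that Lemma 5 assigns to $\exp(-Z)N$. For small $\tau$,
$$\operatorname{dist}(x_i,N)\ge\operatorname{dist}(\tau Y_i-Z,\mathfrak m'')-O(\tau^2).$$
Apply (7), and choose $\tau$ so small that the resulting error is at most $\eta\tau^2V$. ∎

## 5 Grassmannians

On the real Grassmannian $G(k,n)$, the method of [1] uses the chordal distance $\|\sin\theta\|_2$, where $\theta$ is the vector of principal angles. Write $\mathcal E_c$ for the corresponding mean squared error.

**Corollary 1.** *Let $n\ge5$ and $1\le k\le n/2$.*

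1. *For all data $X$ and all $k\le m\le n$, the best submanifold $G(k,m)$ satisfies $\mathcal E_c(X,G(k,m))\le k(n-m)/n$.*
2. *There is one data set $X$ of $\nu(G(k,n))$ planes such that, for all $k\le m\le n$, every $N\in\mathcal{TG}(G(k,n))$ with $\dim N\le\dim G(k,m)$ satisfies $\mathcal E_c(X,N)\ge c\,k(n-m)/n$.*

*For large $n$ this data set has $\max(3,\lceil n/k\rceil)$ planes.*

*Proof.* Concatenate orthonormal bases of the $d$ planes into an $n\times kd$ matrix. By [1, Section 4], the total squared error of the best $G(k,m)$ is the sum of the $n-m$ smallest of its $n$ squared singular values, counting zeros. All $n$ sum to $kd$, which proves the first statement.

For the second, the Riemannian metric with distance $\|\theta\|_2$ has Ricci curvature $n-2$. Also $\|\sin\theta\|_2\ge\frac2\pi\|\theta\|_2$, and $G(k,m)$ has codimension $k(n-m)$. Apply Theorem 1 with $t=1$. ∎

This is a statement about the worst case. For particular data, other submanifolds can do much better than $G(k,m)$.

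**Example 2.** Any two points of $G(k,2k)$ lie on a geodesic. For large $k$ there are three points whose root mean square distance from every totally geodesic submanifold of at most half the dimension is at least $c\sqrt k$. This is a fixed fraction of the diameter.

## 6 Products of spheres

Theorem 1 fails for reducible spaces. On a torus of dimension at least two no data are incompressible, because there are dense geodesics. On the polysphere $(S^2)^n$ incompressible data exist, but they require more points than the spanning number.

**Proposition 4.** *Let $M=(S^2)^n$ be a product of unit spheres, with $n\ge2$. Then $\nu(M)=3$. Every $\gamma$-incompressible set of $d$ points satisfies*
$$n\le2\big(1+\sqrt{8/\gamma}\big)^{2d},$$
*and there is a $(16\pi^2)^{-1}$-incompressible set with $d\le C\log n$.*

*Proof.* Given $N$, call a factor *full* if $N$ projects onto it. The projection to any other factor lies in a great circle. Call two full factors $j,j'$ *coupled* if $y_{j'}=Ry_j$ on $N$ for a fixed $R\in O(3)$.

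If there are $r$ classes of coupled full factors, then $\dim N\ge2r$ (compare [1, Section 5.2]). Indeed, by Goursat's lemma $\mathfrak g'$ projects onto $\mathfrak{so}(3)\oplus\mathfrak{so}(3)$ for each uncoupled pair of full factors. A subalgebra of a sum of simple algebras that projects onto each pair is the whole sum.

To see that $\nu(M)=3$, choose three points whose projections to the factors are pairwise noncongruent triangles, none on a great circle. Any $N$ containing them has $r=n$.

Next let $X$ be $\gamma$-incompressible. At least $n/2$ factors have variance at most $\varrho^2=2\operatorname{Var}X/n$. Rotate them so that their means coincide, and take logarithms. Each gives a point $z_j$ in the ball of radius $\varrho$ in $(\mathbb R^2)^d$, for the root mean square norm. Coupling two of these factors gives a submanifold of codimension 2 with error at most $\|z_j-z_{j'}\|^2$. Hence the $z_j$ are $\varrho\sqrt{\gamma/2}$-separated, and volume comparison gives the bound on $n$.

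Finally, choose $n$ binary words of length $L\le C\log n$, any two differing in at least $L/4$ places. These exist by the Gilbert–Varshamov bound. Let $d=4L$. In factor $j$, let the data be the coordinate vectors $e_1,e_2,e_3$, each repeated $L$ times, followed by $L$ vectors $\pm e_1$ with signs given by word $j$.

For arbitrary $y_1,\dots,y_d\in N$, put $\varepsilon_j=\sum_i\operatorname{dist}(x_{ij},y_{ij})^2$. If factor $j$ is not full, then $\varepsilon_j\ge L$. If $j$ and $j'$ are coupled by $R$, then
$$2(\varepsilon_j+\varepsilon_{j'})\ge\sum_i|x_{ij'}-Rx_{ij}|^2\ge\frac L4\big(|e_1-Re_1|^2+|e_1+Re_1|^2\big)=L.$$
So at least $n-r\ge\frac12\operatorname{codim}N$ factors have $\varepsilon_j\ge L/4$. Thus $\mathcal E(X,N)\ge\operatorname{codim}N/32$, while $\operatorname{Var}X\le\pi^2n$. ∎

## Appendix A. Proofs for the classical spaces

We prove Proposition 2. For bounded $n$, take any $s$ generators of $\mathfrak m$ and rescale them. They generate $\mathfrak g$, so the quadratic forms $\sum q(A_i)^2$, $\Omega_{\mathfrak m}(T)$ and $\|T^\circ\|^2$ have the same kernel. Only finitely many spaces are involved, so (a) and (b) follow.

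For large $n$, the numbers in (c) are lower bounds for $s$. A single element generates only a line. Fewer than $l/k$ matrices in $\mathbb F^{l\times k}$ have their ranges in a proper subspace, and so lie in a proper Lie triple system.

It therefore suffices to prove (a), and to prove (b) with $s$ defined by the formula in (c). Indeed, Proposition 3 uses only (a), and it shows that elements satisfying (b) lie in no proper Lie triple system.

We use the following special case of Bordenave and Collins [12, Theorem 2]. The case $\alpha=\beta$ goes back to Hastings and Harrow [11].

> Fix $\alpha,\beta\ge0$ with $\alpha+\beta\ge1$. Let $U_1,U_2$ be independent Haar unitaries in $\mathrm U(b)$, and put $V_j=U_j^{\otimes\alpha}\otimes\bar U_j^{\otimes\beta}$. As $b\to\infty$, the norm of $V_1+V_1^*+V_2+V_2^*$ on the orthogonal complement of the $\mathrm U(b)$-invariant vectors tends almost surely to $2\sqrt3$.

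Multiplying $U_j$ by a phase of argument at most $\pi/b$ puts it in $\mathrm{SU}(b)$, and changes $V_j$ by $O(1/b)$. Since $2\sqrt3<15/4$, for all large $b$ there are $U_1,U_2\in\mathrm{SU}(b)$ such that
$$\|V_1T-T\|^2+\|V_2T-T\|^2\ge\tfrac14\operatorname{dist}\big(T,\ \mathrm U(b)\text{-invariants}\big)^2\tag{8}$$
for all $\alpha+\beta\le4$ and all $T$.

### A.1 Two generators

For large $n$, suppose that $M$ is not of Grassmannian type, or that $k=l$. By Cartan's classification, $\mathfrak g^*$ is one of
$$\mathfrak{sl}_p(\mathbb F),\quad\mathfrak{so}(p,p),\quad\mathfrak{su}(p,p),\quad\mathfrak{sp}(p,p),\quad\mathfrak{sp}_{2p}(\mathbb R),\quad\mathfrak{sp}_{2p}(\mathbb C),$$
$$\mathfrak{so}_{2p}(\mathbb C),\quad\mathfrak{so}_{2p+1}(\mathbb C),\quad\mathfrak{so}^*(4p),\quad\mathfrak{so}^*(4p+2),$$
with $p\le n\le4p+2$. Apart from $\mathfrak{sl}_p(\mathbb F)$, each preserves a form on $\mathbb F^p\oplus\mathbb F^p$, possibly with one further coordinate, that pairs the two isotropic summands. So it contains $\operatorname{diag}(Y,-Y^{\mathsf T},0)$ for all real $p\times p$ matrices $Y$.

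Passing to $E$ doubles the blocks for the quaternionic algebras. It also doubles them for the complex Lie algebras, which act by $Z\mapsto\operatorname{diag}(Z,-Z^*)$. In all cases there is thus an orthonormal basis of $E$ and a map
$$\iota(Y)=\operatorname{diag}(Y,\dots,Y,-Y^{\mathsf T},\dots,-Y^{\mathsf T},0)$$
with $\iota(\mathfrak{sl}_p(\mathbb R))\subset\mathfrak g^*$. It has at most four blocks of size $p$ and a zero block of size at most two. The matrix $\iota(I)$ lies in $\mathfrak g^*$, except for $\mathfrak{sl}_p(\mathbb F)$, where it commutes with $\mathfrak g^*$. We extend $\iota$ complex linearly to $\mathfrak{gl}_p(\mathbb C)$, and let $\mathrm U(p)$ act on $E$ accordingly.

**Lemma 6.** *There is $p_0$ such that, for $p\ge p_0$, there are $A,B\in\mathrm i\mathfrak m$ of operator norm at most $C$ with*
$$\Omega_{\mathfrak g}(T)\le Cn\big(q(A)^2+q(B)^2\big)\qquad\text{for all }T\in\mathcal T.$$
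*Unless $\mathfrak g^*=\mathfrak{sl}_p(\mathbb F)$, we have $A=\iota(D)$, where $D$ is diagonal with entries in a fixed finite subset of $(\frac12,1)$.*

*Proof.* **Construction of $A$.** Put $r=154$ and $b=\lfloor p/r\rfloor$. Divide the $p$ coordinates into $r$ blocks of size $b$ and a last block, possibly empty, of size less than $r\le b$. Fix $a_1,\dots,a_{r+1}\in(\frac12,1)$, linearly independent over $\mathbb Q$. Let $D$ equal $a_j$ on block $j$, and put $A=\iota(D)$. For $\mathfrak{sl}_p(\mathbb F)$ use the traceless part of $D$, which does not change $\operatorname{ad}A$ on $\mathfrak g^*$.

Write $e_{ij}(Y)$ for the image under $\iota$ of the matrix with $Y$ in block $(i,j)$ and zeros elsewhere. Let $I_j$ be the coordinate inclusion of block $j$ into block 1, so that $I_j=I$ for $j\le r$.

**Construction of $B$.** We choose three families of eigenvectors of $\operatorname{ad}A$ in $\mathfrak g^*$.

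*First family.* Take $e_{1j}(I_j)$ for $2\le j\le r+1$.

*Second family.* Write the matrices in (8) as commutators $U_j=g_jh_jg_j^{-1}h_j^{-1}$ in $\mathrm U(b)$. In an eigenbasis of $U_j$, one can take $g_j$ diagonal and $h_j$ a cyclic shift. Choose skew-Hermitian logarithms of $g_1,h_1,g_2,h_2$ of norm at most $\pi$, and let $R_1,\dots,R_8$ be their entrywise real and imaginary parts. Take $e_{2,j+2}(R_j)$ for $1\le j\le8$.

*Third family.* Decompose $\mathfrak g^*$ orthogonally into irreducible $\mathfrak{sl}_p(\mathbb R)$-modules $\mathfrak u$. They remain irreducible after complexification, because $\mathfrak{sl}_p(\mathbb R)$ is split. The decomposition of $E$ into at most six irreducible summands divides $\operatorname{End}E$ into at most 36 pieces, each with at most two irreducible summands. So there are at most 72 modules $\mathfrak u$. Each nontrivial one is isomorphic to the traceless matrices, the symmetric matrices, the skew matrices, $\mathbb R^p$, or the dual of one of these.

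Let $\psi$ be an isometric isomorphism from this model onto $\mathfrak u$. By Schur's lemma, each of the pieces of $\psi(Y)$ is a multiple of $Y$ or $Y^{\mathsf T}$, with coefficient of modulus at most 1. Hence $\|\psi(Y)\|\le36\|Y\|$.

Assign to each nontrivial $\mathfrak u$ its own two indices $i,j\in\{11,\dots,r\}$, and choose $Y$ as follows:

- for traceless matrices, $I$ in block $(i,j)$;
- for symmetric or skew matrices, $I$ in block $(i,j)$ and $\pm I$ in block $(j,i)$;
- for vectors, a unit vector in block $i$.

Take $Z_{\mathfrak u}=\psi(Y)$. Its eigenvalue is $a_i-a_j$, $\pm(a_i+a_j)$ or $\pm a_i$ respectively, and
$$|Z_{\mathfrak u}|^2\ge c\,\frac{\dim\mathfrak u}p.\tag{9}$$

Let $B$ be the sum of $Z+Z^*$ over all $Z$ in the three families. Then $B\in\mathrm i\mathfrak m$ and $\|B\|\le C$. By rational independence, all the terms $Z$ and $Z^*$ belong to distinct eigenvalues of $\operatorname{ad}A$.

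**Controlled elements.** Put $\bar q^2=q(A)^2+q(B)^2$. Call a matrix $Z$ *controlled* if $\|Z\|\le C$ and $q(Z)\le C\bar q$ for all $T$. Call a unitary $g$ *controlled* if $\phi(g):=\|\rho(g)T-T\|\le C\bar q$ for all $T$. The function $q$ is a seminorm, and
$$q([Y,Z])\le4\|Y\|q(Z)+4\|Z\|q(Y),\qquad q(gZg^{-1})\le q(Z)+4\|Z\|\phi(g),$$
$$\phi(gh^{\pm1})\le\phi(g)+\phi(h),\qquad\phi(e^Z)\le q(Z)\quad(Z\in\mathfrak u(E)).$$
So a bounded number of these operations preserves control, as do arbitrary convex combinations.

The eigenvalues of $\operatorname{ad}A$ lie in a fixed finite set. By Lagrange interpolation, each term of $B$ is obtained from $B$ by applying a polynomial in $\operatorname{ad}A$ of bounded degree and bounded coefficients. Hence all three families and their adjoints are controlled.

**Control of $\mathrm U(p)$.** We use
$$[e_{ij}(Y),e_{jk}(Y')]=e_{ik}(YY')-\delta_{ik}\,e_{jj}(Y'Y).$$
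First, $e_{ij}(I)$ is controlled for all distinct $i,j\le r$. Then $e_{12}(R_j)$ and $e_{13}(R_j)$ are controlled, and hence so is $e_{11}(R_j)-e_{ii}(R_j)$ for $i=2,3$.

Taking complex linear combinations and exponentiating, we control
$$\operatorname{diag}(g_j,g_j^{-1},I,I,\dots)\quad\text{and}\quad\operatorname{diag}(h_j,I,h_j^{-1},I,\dots).$$
We therefore control their group commutator, which is $\operatorname{diag}(U_j,I,I,\dots)$.

Let $\mathrm U(b)$ act on block 1. Under this group, $\mathcal T$ is an orthogonal sum of the representations in (8). So $T$ is within $C\bar q$ of a $\mathrm U(b)$-invariant tensor. It follows that every element of $\mathrm U(b)$ is controlled, as is $e_{11}(Y)$ whenever $\|Y\|\le1$.

Conjugating $e_{1j}(I_j)$ by $\mathrm U(b)$ controls $e_{1j}(Y)$ for every isometry $Y$. Every contraction of this shape is an average of two isometries, so $e_{1j}(Y)$ is controlled whenever $\|Y\|\le1$. The same holds for $e_{j1}(Y)$. Finally, for $i,j\ge2$,
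$$e_{ij}(Y)=[e_{i1}(YI_j^{\mathsf T}),e_{1j}(I_j)]+\delta_{ij}\,e_{11}(I_jYI_j^{\mathsf T}).$$
Summing over the blocks controls the unit ball of $\mathfrak{gl}_p(\mathbb C)$. Exponentiating controls all of $\mathrm U(p)$.

**Conclusion.** Every $gZ_{\mathfrak u}g^{-1}$ with $g\in\mathrm{SU}(p)$ is now controlled. By Schur orthogonality,
$$\frac{|Z_{\mathfrak u}|^2}{\dim\mathfrak u}\,\Omega_{\mathfrak u}(T)=\int_{\mathrm{SU}(p)}q(gZ_{\mathfrak u}g^{-1})^2\,dg\le C\bar q^2.$$
With (9), this gives $\Omega_{\mathfrak u}(T)\le Cp\,\bar q^2$ for each nontrivial $\mathfrak u$. Each trivial summand is a line and contributes at most $16\|T^\circ\|^2$. Since $\Omega_{\mathfrak g}=\Omega_{\mathfrak g^*}$, Lemma 1 gives
$$\Omega_{\mathfrak g}(T)\le Cp\,\bar q^2+\frac C\kappa\,\Omega_{\mathfrak g}(T).$$
For large $p$ the last term can be absorbed into the left side. ∎

Suppose that $M$ is not of Grassmannian type. Lemma 6 proves (b), with $A_1$ and $A_2$ small multiples of $\mathrm iA$ and $\mathrm iB$.

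For (a), Lemmas 1 and 6 give $\|T^\circ\|^2\le C(q(A)^2+q(B)^2)$. The same inequality holds after conjugating $A$ and $B$ by an element of the compact group $\exp\mathfrak h$. This group acts irreducibly on $\mathfrak m$, so averaging gives
$$\|T^\circ\|^2\le C\,\frac{|A|^2+|B|^2}{\dim M}\,\Omega_{\mathfrak m}(T)\le\frac{Cn}{\dim M}\,\Omega_{\mathfrak m}(T).$$

### A.2 Grassmannian type

**Proof of (a).** An element $y=\operatorname{diag}(y_0,y_1)$ of $\mathfrak h$ acts on $\mathfrak m$ by $Y\mapsto y_1Y-Yy_0$. As real linear maps, $Y\mapsto y_1Y$ and $Y\mapsto Yy_0$ have squared Hilbert–Schmidt norms at least $k|y_1|^2$ and $l|y_0|^2$. Their inner product is zero over $\mathbb R$ and $\mathbb H$. Over $\mathbb C$ it is $-2|\operatorname{tr}y_0|^2$, because $\operatorname{tr}y=0$. So for an orthonormal basis $(e_a)$ of $\mathfrak m$,
$$\sum_{a,a'}\langle y,[e_a,e_{a'}]\rangle^2=\sum_a|[y,e_a]|^2\ge k|y|^2.$$
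Together with the upper bound in Lemma 1, this gives
$$k\,\Omega_{\mathfrak h}(T)\le\sum_{a,a'}q([e_a,e_{a'}])^2\le4\sum_a\Omega_{\mathfrak m}\big(\rho(e_a)T\big)\le64n\,\Omega_{\mathfrak m}(T).$$
The lower bound in Lemma 1 now gives $\Omega_{\mathfrak m}(T)\ge ck\|T^\circ\|^2$, which is (a).

**Proof of (b).** Consider first the square case $l=k$. We claim that there are matrices $Y_1=D,Y_2,\dots,Y_{s_0}\in\mathbb F^{k\times k}$ of norm at most $C$ such that
$$q(m(Y))^2\le C\|Y\|^2\sum_{j=1}^{s_0}q(m(Y_j))^2\qquad\text{for all }Y\in\mathbb F^{k\times k}\text{ and all }T.\tag{10}$$
Here $2\le s_0\le C$, with $s_0=2$ when $k\ge p_0$, and $D$ is diagonal with entries among the $a_j$.

For $k<p_0$, take $D=a_1I$, followed by the standard real basis of $\mathbb F^{k\times k}$. For $k\ge p_0$, define
$$\iota(Y)=\operatorname{diag}(Y_-,Y_-)+\mathrm i\,m(Y_+),$$
where $Y_+$ and $Y_-$ are the symmetric and skew parts of the real matrix $Y$. Diagonalizing $\mathrm i\,m(I)$ puts this map in the form used in A.1. Lemma 6 gives $A=\mathrm i\,m(D)$ and $B=\mathrm i\,m(Y_2)$. Now (10) follows from Lemma 1 and $q(m(Y))\le4\|Y\|\|T^\circ\|$.

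Inequality (10) remains true when the square Grassmannian sits on a subset of the coordinates of a larger one. This is because the larger tensor space restricts to an orthogonal sum of tensor spaces of degree at most four.

Now let $s=\max(2,\lceil l/k\rceil)$. For large $n$ we have $s\ge s_0$. Divide the coordinates of $\mathbb F^l$ into $s$ blocks of size $k$, except that the last may be smaller or empty. Group these blocks into consecutive runs, with lengths in $[s_0,2s_0)$. The first block of every run has size $k$.

Fix one run and number its blocks from 1. Let $J_j:\mathbb F^k\to\mathbb F^l$ be the coordinate partial isometry whose range is block $j$. Put
$$A_1=m(J_1D),\qquad A_j=m(J_1Y_j+J_j)\quad(j\ge2),$$
where $Y_j=0$ for $j>s_0$. In what follows, *controlled* refers to $\bar q^2=\sum q(A_j)^2$, summed over this run.

The operator $-(\operatorname{ad}A_1)^2$ acts by
$$m(J_1Y)\mapsto m\big(J_1(YD^2-2DY^*D+D^2Y)\big),\qquad m(J_jY)\mapsto m(J_jYD^2)\quad(j\ge2).$$
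Its eigenvalues have the form $(a\pm a')^2$ in the first case and $a^2$ in the second, where $a,a'$ are entries of $D$. These two finite sets are disjoint, since all the entries lie in $(\frac12,1)$. Interpolation therefore controls $m(J_1Y_j)$ and $m(J_j)$ separately.

By (10), $m(J_1Y)$ is controlled whenever $\|Y\|\le1$. For $j\ge2$, so is
$$\big[[A_1,m(J_j)],m(J_1Y)\big]=m(J_jDY).$$
Since $\|D^{-1}\|\le2$, we have $q(Z)\le C\|Z\|\bar q$ on each space $\mathfrak m_j=\{m(J_jY):Y\in\mathbb F^{k\times k}\}$.

A standard Gaussian vector $Z$ in $\mathfrak m_j$ satisfies $\mathbb E\,q(Z)^2=\Omega_{\mathfrak m_j}(T)$ and $\mathbb E\|Z\|^2\le Ck$ [17]. Thus $\Omega_{\mathfrak m_j}(T)\le Ck\,\bar q^2$.

Sum over all blocks of all runs, and renumber the elements as $A_1,\dots,A_s$. The runs have bounded length, so
$$\Omega_{\mathfrak m}(T)\le Ck\sum_{i=1}^sq(A_i)^2\le C\,\frac ns\sum_{i=1}^sq(A_i)^2.$$
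The $l\times k$ matrices belonging to different runs have orthogonal ranges, so $\|A_1+\dots+A_s\|\le C\sqrt s$. Dividing all the $A_i$ by an absolute constant gives $\|A_i\|\le1$ for $0\le i\le s$. This completes the proof of Proposition 2. ∎
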